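\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\MD}{\Pi_{\mathrm{MD}}}
\newcommand{\MR}{\Pi_{\mathrm{MR}}}

\title{A Short Proof of Hardness for Static Robust\\
Markov Decision Processes with Two Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li showed that static distributionally robust Markov decision processes with two transition kernels are NP-hard over non-randomized and over randomized Markovian policies, and can have sub-optimal strict local minimizers. We derive all three results from one four-stage construction. The hardness proof uses only which actions have positive probability, so randomized policies need no separate treatment. It also gives strong NP-hardness, with costs in $\{0,1\}$.
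\end{abstract}

\section{Introduction}

Consider a Markov decision process (MDP) with stages $t=1,\ldots,T$, finite state spaces $\cS_t$, costs $c_t$, and initial state $s_1$. Each state has its own finite, nonempty set of actions.\footnote{The model in \cite{li} also allows state-dependent action sets, which it expresses through infinite costs.}
The transition kernel is known only to lie in an ambiguity set $\cP$. The value of a policy $\pi$ under a kernel $P$, and its robust value, are
\begin{equation}
V^\pi_P(s_1)=\mathbb{E}^{\pi,P}\Big[\sum_{t=1}^T c_t(S_t,A_t)\,\Big|\,S_1=s_1\Big],
\qquad
V^\pi_r(s_1)=\max_{P\in\cP}V^\pi_P(s_1).
\end{equation}
This formulation is called \emph{static} because one kernel governs the whole trajectory. We take $\cP=\{P_{(0)},P_{(1)}\}$ and study
\begin{equation}\label{eq:problem}
\min_{\pi\in\Pi}\ \max\big\{V^\pi_{P_{(0)}}(s_1),\,V^\pi_{P_{(1)}}(s_1)\big\}
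\end{equation}
for a class $\Pi$ of Markovian policies. The costs are the same under both kernels.

Robust MDPs with rectangular ambiguity sets can be solved by dynamic programming \cite{iyengar,nilim,wiesemann}, while for general sets even policy evaluation is NP-hard \cite{wiesemann}. In \eqref{eq:problem} evaluation is easy. Li \cite[Theorems 2.1--2.3]{li} proved that optimization is nevertheless NP-hard, with or without randomization, by two reductions from the partition problem, and gave a third instance with a sub-optimal strict local minimizer. Kitamura et al.\ \cite{kitamura} give another such minimizer for two kernels in the discounted setting. They also prove hardness of approximation for finite ambiguity sets of unrestricted size. Further hardness results for finite families of models appear in \cite{letallec,steimle,vegt,lutz,bovy}.

The purpose of this note is to give a simpler proof of Li's three theorems. We ask the policy to name a literal in a random clause of a Boolean formula. One kernel checks the positive literals that it names, and the other checks the negative ones. Passing both checks with certainty is possible exactly when the formula is satisfiable, and a two-clause formula supplies the local minimizer. The only outside result needed for the three theorems is the NP-hardness of 3-SAT. Checking a named literal against its variable is a classical idea, which we take from Koller and Megiddo \cite{koller} (see Remark~\ref{rem:credit}).

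\medskip
\noindent\textbf{Notations.}
We write $\MR$ for the randomized Markovian policies and $\MD\subset\MR$ for the non-randomized ones. Our state spaces are disjoint, so we drop the stage index and write $\pi(a|s)$. A \emph{literal} is a pair $(x,b)$ of a variable $x$ and a bit $b$. It is true under an assignment $\sigma$ if $\sigma(x)=b$. A \emph{clause} is a nonempty set of literals, and it is satisfied if one of them is true.

\section{Computational Hardness}

We treat the two policy classes together.

\begin{theorem}[NP-hardness for $\MD$ and $\MR$]\label{thm:hard}
Problem \eqref{eq:problem} is NP-hard both for $\Pi=\MD$ and for $\Pi=\MR$. In either case it is NP-hard to decide whether the optimal value is $0$, even when $T=4$ and all costs lie in $\{0,1\}$.
\end{theorem}

\begin{proof}
We reduce from the NP-complete problem 3-SAT \cite{karp}: given a family $\Phi$ of clauses over a set $X$ of variables, each with at most three literals, decide whether some assignment satisfies them all. Let $\mu$ be the uniform distribution on $\Phi$, and set
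\[
\cS_1=\{s_1\},\qquad \cS_2=\Phi,\qquad \cS_3=X\cup\{\mathsf{skip}\},\qquad \cS_4=\{\mathsf{pass},\mathsf{fail}\}.
\]
The state $\mathsf{fail}$ costs $1$ and all other states cost $0$. For $k\in\{0,1\}$, the kernel $P_{(k)}$ moves as follows.
\begin{enumerate}
\item From $s_1$, it moves to a clause $C$ with probability $\mu(C)$.
\item At a clause $C$, the action is a literal $(x,b)\in C$. The next state is $x$ if $b=k$, and $\mathsf{skip}$ otherwise.
\item At a variable $x$, the action is a bit $a$. The next state is $\mathsf{pass}$ if $a=k$, and $\mathsf{fail}$ otherwise.
\end{enumerate}
The remaining states have a single action, and $\mathsf{skip}$ leads to $\mathsf{pass}$. The instance is built in polynomial time. Summing over the paths to $\mathsf{fail}$ gives
\begin{equation}\label{eq:value}
V^\pi_{P_{(k)}}(s_1)=\sum_{C\in\Phi}\ \sum_{x:\,(x,k)\in C}\mu(C)\,\pi\big((x,k)\,|\,C\big)\,\pi(1-k\,|\,x),
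\qquad k\in\{0,1\}.
\end{equation}

Suppose $\sigma$ satisfies $\Phi$. Play $\sigma(x)$ at each variable $x$ and a true literal at each clause. This policy lies in $\MD$ and makes every term of \eqref{eq:value} vanish, so its robust value is $0$.

Conversely, suppose $\pi\in\MR$ has robust value $0$, so that every term of \eqref{eq:value} vanishes for both $k$. For each $x$, let $\sigma(x)$ be any bit played at $x$ with positive probability. At each clause, some literal $(x,k)$ is played with positive probability. Then $\pi(1-k\,|\,x)=0$, so $\sigma(x)=k$ and the clause is satisfied.

Thus, for either class, the optimal value is $0$ if and only if $\Phi$ is satisfiable. In that case any optimal policy yields a satisfying assignment, so finding one is NP-hard as well.
\end{proof}

The same construction produces a local minimizer, in the sense of \cite[Definition 2.1]{li}.

\begin{definition}
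A policy $\bar\pi\in\MR$ is a \emph{sub-optimal strict local minimizer} if it is not optimal over $\MR$, and $V^\pi_r(s_1)>V^{\bar\pi}_r(s_1)$ for all $\pi\neq\bar\pi$ in some neighborhood of $\bar\pi$ in $\MR$. Here policies are viewed as vectors of action probabilities.
\end{definition}

\begin{theorem}[Local minimizer for $\MR$]\label{thm:local}
For $\Pi=\MR$, some instance of \eqref{eq:problem} has a sub-optimal strict local minimizer.
\end{theorem}

\begin{proof}
Use the construction above with the two clauses $C=\{(x,1)\}$ and $C'=\{(x,0),(x,1)\}$, now weighted by $\mu(C)=\frac13$ and $\mu(C')=\frac23$. The policies are parametrized affinely and bijectively by
\[
u=\tfrac13+\tfrac23\,\pi\big((x,1)\,|\,C'\big)\in[\tfrac13,1],
\qquad q=\pi(1\,|\,x)\in[0,1].
\]
By \eqref{eq:value}, $V^\pi_r(s_1)=\max\{(1-u)q,\ u(1-q)\}$. On the relatively open set where $u<\frac23$, we have
\[
\max\{(1-u)q,\ u(1-q)\}\ \overset{(a)}{\ge}\ u(1-u)\ \overset{(b)}{\ge}\ \tfrac29 .
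\]
For $(a)$, the first entry exceeds $u(1-u)$ if $q>u$, the second exceeds it if $q<u$, and both equal it if $q=u$. For $(b)$, note that $u(1-u)-\frac29=(u-\frac13)(\frac23-u)$. Hence $u=q=\frac13$ is the unique minimizer on this set, with value $\frac29$. It is sub-optimal because $u=q=1$ has value $0$.
\end{proof}

\begin{remark}
A reduction from partition asks the policy to balance two sums, which a fair coin does in expectation. To handle $\MR$, the proof in \cite{li} therefore adds a second decision and a penalty for each item. It then bounds the sum of the two values from below, and shows that equality forces a non-randomized policy. Theorem~\ref{thm:hard} needs none of these steps, since randomization cannot help a policy avoid a state with certainty. Likewise, Theorem~\ref{thm:local} needs neither the symmetrization nor the passage from a partial minimizer to a joint one used in \cite{li}.

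The only numbers in our reduction are $0$, $1$ and $1/|\Phi|$. It therefore proves NP-hardness in the strong sense, which a reduction from partition does not. On the other hand, the reductions in \cite{li}, whose horizon grows with the input, use deterministic kernels and at most two actions per state. These restrictions are not part of the theorems stated there. Our instance has one random transition and up to three actions per state.
\end{remark}

The two theorems above cover all three results of \cite{li}. With one more outside result, formula \eqref{eq:value} also rules out approximation.

\begin{proposition}\label{prop:gap}
Fix $0\le\epsilon<\frac1{16}$ and $\Pi\in\{\MD,\MR\}$. It is NP-hard to find a policy in $\Pi$, with rational entries, whose robust value is within $\epsilon$ of the optimum of \eqref{eq:problem}. This holds even when $T=4$ and all costs lie in $\{0,1\}$.
\end{proposition}

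\begin{proof}
Fix $\eta$ with $2\epsilon<\eta<\frac18$. H\aa stad \cite[Theorem 6.5]{hastad} proved that, for any fixed $0<\eta<\frac18$, it is NP-hard to distinguish satisfiable 3-SAT instances from those in which every assignment violates at least a fraction $\eta$ of the clauses. Apply the reduction of Theorem~\ref{thm:hard}. In the first case the optimal value is $0$, so the policy sought has robust value at most $\epsilon$.

In the second case, take any $\pi\in\MR$. Draw an assignment by sampling $\sigma(x)\sim\pi(\cdot|x)$ for each $x$. Independently of $\sigma$, draw $C\sim\mu$ and a literal $\ell\sim\pi(\cdot|C)$. By \eqref{eq:value},
\[
2V^\pi_r(s_1)\ \ge\ V^\pi_{P_{(0)}}(s_1)+V^\pi_{P_{(1)}}(s_1)
\ =\ \Pr[\ell\text{ is false under }\sigma]
\ \ge\ \Pr[\sigma\text{ violates }C]\ \ge\ \eta\ >\ 2\epsilon .
\]
Evaluating \eqref{eq:value} at the returned policy thus distinguishes the two cases.
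\end{proof}

\begin{remark}\label{rem:credit}
The closest earlier construction we know is that of Koller and Megiddo \cite{koller} for games with imperfect recall. There, chance picks a clause, and the player selects one of its variables and then assigns it a value without remembering the clause. Kiefer and Tang \cite{kiefer} use a related layout, with two starting states, to reduce set splitting to a comparison problem for labelled MDPs. For robust MDPs, the satisfiability reductions in \cite{vegt,lutz} use one model per clause.

Our observation is that a Markovian policy forgets the clause by itself once it reaches the state $x$. The process then has to retain only one hidden bit, namely the value claimed for $x$. The index of the kernel can serve as this bit, provided each kernel skips the claims that do not match it. This is why two kernels suffice.
\end{remark}

\section{Concluding Remarks}

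The construction also applies to stationary policies over an infinite horizon. Take the union of the four state spaces, and let $\mathsf{pass}$ and $\mathsf{fail}$ return to $s_1$. Under either kernel, the process then repeats independent copies of the four-stage trajectory. Its expected cost with discount factor $\gamma\in(0,1)$ is $\gamma^3/(1-\gamma^4)$ times \eqref{eq:value}, and its long-run average cost is $\frac14$ times \eqref{eq:value}. Hence NP-hardness and the existence of sub-optimal strict local minimizers hold under both criteria, as does Proposition~\ref{prop:gap} with $\epsilon$ rescaled. For stationary policies, this answers the question about average cost raised at the end of \cite{li}.

\end{document}
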